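# Distribution-Free Training Loss of Deep Networks with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron fits two random labels per weight on every dataset in general position, and its training loss beyond this threshold is remarkably insensitive to the data. We determine what survives of this picture for deep networks. With $n$ samples, $P$ parameters and $n/P\to\alpha$, we compute the largest value, over all datasets, of the minimum training loss of a wide and deep fully connected network. The answer is the value of a one-dimensional segmentation problem. It holds for convex and non-convex losses, discrete and continuous labels, and the usual activations. No architecture definable in an o-minimal structure can guarantee a smaller loss. For the classification error the curve is explicit, which gives the smallest Rademacher complexity a deep network can have on any dataset. The curve is reached on mixtures of Gaussians with a common covariance, whereas a single Gaussian gives zero loss at every $\alpha$.

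## I. Introduction

The theory of learning with random labels begins with a statement that needs no model of the data. Cover [2] showed that a perceptron with $p$ weights separates $n$ randomly labelled points in general position with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\le p-1)$. Quantities beyond the threshold $n=2p$, such as the minimum training loss and the Rademacher complexity, are usually computed for Gaussian inputs [3, 4].

Gerace, Krzakala, Loureiro, Stephan and Zdeborová [1] argued that the whole loss curve of the perceptron is universal. They proved that its ridgeless square loss is $\frac12(1-p/n)_+$ on Gaussian mixtures. For other symmetric convex losses, they proved that mixtures with a common covariance behave as a single Gaussian. They left open non-convex losses and multi-layer networks.

Here we ask which loss curve a deep network can guarantee on every dataset, and whether another architecture could guarantee a better one. Both questions have exact answers. On its least favourable data, a deep network with $P$ parameters is as powerful as a piecewise constant sequence with $P$ *cuts*. A cut is one sample that is fitted freely, and across which the constant may change.

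### Summary of main results

**a)** For every tame model with $P$ parameters there is an open set of datasets on which it does no better than $P$ cuts (Theorem 1). Tame models include fully connected, convolutional and attention networks with the usual activations.

**b)** On every dataset, a fully connected network of large width and depth realizes $(1-o(1))P$ arbitrary cuts (Theorem 2).

**c)** The distribution-free training loss therefore converges to a curve $\mathcal E_\ell(\alpha)$ that depends neither on the activation nor on the ratio of width to depth. This curve is optimal among all tame models (Theorem 3).

**d)** For uniform binary labels (Theorem 4),

$$\mathcal E_{0/1}(\alpha)=\tfrac12\,\mathcal E_{\rm hinge}(\alpha)=\max_{h=2,3,\dots}\ \frac h2\Big(\frac1{h+1}-\frac1\alpha\Big)_+ .\tag{1}$$

On an interval above $\alpha=3$, all losses give the same curve up to an explicit factor.

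**e)** The curve is attained on Gaussian mixtures with a common covariance. A single Gaussian with the same first two moments gives zero loss (Proposition 5).

### Further related work

*Capacity of networks —* The closest earlier result is Sontag's [5]: a tame model with $P$ parameters cannot shatter all generic sets of more than $2P+1$ points. Siegel [6] gave a quantitative version for piecewise polynomial networks. In these results the inputs and labels are both adversarial, and only exact fitting is considered. For first layers made of threshold units, Kowalczyk [7] obtained a Cover-type count, with at most two patterns per weight. Interpolating networks whose size is optimal up to constants are constructed in [8, 9]. These works do not determine the loss once fitting fails.

*Separated data —* When the inputs are well separated, deep networks memorize far more labels than they have parameters, by bit extraction [10, 11, 12]. The Gaussian half of Proposition 5 is a simple instance of that idea.

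*Techniques —* Theorem 1 combines Sontag's dimension count with rapidly growing sequences. Such sequences are familiar from Ramsey theory [13], and the statement is close in spirit to dp-rank bounds in model theory [14]. In Theorem 2, the device of giving each neuron one zero in each of many intervals comes from [8, 15]. Here the construction must also lose no constant factor. The proof of (1) uses the $h$-extrema of a random walk [16]. Without the freely fitted samples, the segmentation problem for the 0/1 loss is the ground state problem of a random-field Ising chain [17].

## II. Setting, notation, and asymptotic formulas

A model is a map $f:\mathbb R^d\times\mathbb R^P\to\mathbb R^q$, with $q$ fixed. The inputs $X=(x_1,\dots,x_n)$ are distinct points of $\mathbb R^d$. The labels $y_\mu$ are i.i.d., with a fixed law, and independent of $X$. We study

$$\widehat{\mathcal R}_f(X,y)=\inf_{\theta\in\mathbb R^P}\frac1n\sum_{\mu=1}^n\ell\big(f(x_\mu;\theta),y_\mu\big),\qquad \mathcal W_n(f)=\sup_X\ \mathbb E_y\,\widehat{\mathcal R}_f(X,y).$$

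We call $\mathcal W_n(f)$ the *distribution-free training loss*.

*Tame models —* Fix an o-minimal expansion of the real field [18]. A set or map is *tame* if it is definable in it, real constants being allowed. One such structure contains the exponential and the error function [19]. Any finite composition of these functions with arithmetic operations, roots, logarithms and comparisons is then tame. See [20] for this framework in deep learning.

*Networks —* A fully connected network has $L$ hidden layers of width $m$, biases, an affine output layer, and a continuous activation $\sigma$ of one of two kinds.

- $\sigma$ is *rectifying* if it has distinct finite one-sided derivatives at some point, or if $\sigma(x)/x$ has distinct finite limits at $\pm\infty$. Examples are ReLU, leaky ReLU, softplus, GELU and SiLU.
- $\sigma$ is *sigmoidal* if it has distinct finite limits at $\pm\infty$ and a non-zero derivative at some point. Examples are tanh, erf and the logistic function.

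If $m,L\to\infty$ and $d=o(mL)$, the number of parameters satisfies $P\sim Lm^2$.

*Losses —* The loss is non-negative, measurable in $y$, upper semicontinuous in its first argument, and satisfies $\mathbb E\,\ell(0,y)<\infty$. We also assume:

**(L)** For all $B,\varepsilon>0$ there are a set $\mathcal Y_0$ of labels of probability at least $1-\varepsilon$, and a finite tame partition of $\mathbb R^q$, such that $\min(\ell(\cdot,y),B)$ oscillates by at most $\varepsilon$ on each cell, for every $y\in\mathcal Y_0$.

With finitely many labels, (L) holds whenever each $\ell(\cdot,y)$ is tame or, for $q=1$, monotone on each of finitely many intervals. This covers every finite convex scalar loss, the 0/1 loss $\mathbf 1\{yu\le0\}$, and multi-class cross-entropy. The assumptions also hold for the square loss with any label law of finite variance.

*Cuts —* A *cut set* of a sequence $u=(u_1,\dots,u_n)$ is a set $J\subset\{1,\dots,n\}$ such that $u_\mu=u_{\mu+1}$ whenever $\mu,\mu+1\notin J$. Let $\chi(u)$ be the smallest size of a cut set. Define

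$$S(y,k)=\inf\Big\{\sum_{\mu=1}^n\ell(u_\mu,y_\mu):\ u\in(\mathbb R^q)^n,\ \chi(u)\le k\Big\},\qquad s_n(k)=\mathbb E\,S(y,k),$$

and

$$\mathcal E_\ell(\alpha)=\inf\Big\{\frac{s_b(j)}b:\ b\ge1,\ j\ge0,\ \frac{j+1}b<\frac1\alpha\Big\}.\tag{2}$$

**Lemma 1 (Asymptotics of the segmentation problem).** *$\mathcal E_\ell$ is a convex, continuous function of $1/\alpha\in(0,\infty)$, and $s_n(k)/n\to\mathcal E_\ell(\alpha)$ when $n\to\infty$ with $n/k\to\alpha$.*

*Moreover, for each $\eta>0$ there are $\gamma<1/\alpha$ and a finite set $\mathcal U\subset\mathbb R^q$ with the following property. For large $n$ there is a sequence $u(y)\in\mathcal U^n$ with $\chi(u)\le\gamma n$, whose average loss converges in $L^1$ to a constant at most $\mathcal E_\ell(\alpha)+\eta$.*

The proof is in Appendix A.

## III. The main theoretical results: from deep networks to cuts

This section gives the statements and the ideas. The appendices contain the remaining proofs in full.

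### A. An obstruction for every architecture

**Theorem 1 (At most one cut per parameter).** *Let $f$ be a tame model with $P$ parameters, and let $n\ge1$.*

*(i) If $f$ takes finitely many values, there is a non-empty open set of datasets on which*
$$\chi\big(f(x_1;\theta),\dots,f(x_n;\theta)\big)\le P\qquad\text{for all }\theta .$$

*(ii) For any tame $f$ and any $\eta>0$, there is a non-empty open set of datasets on which $\mathbb E_y\widehat{\mathcal R}_f\ge s_n(P)/n-\eta$. In particular, $\mathcal W_n(f)\ge s_n(P)/n$.*

*Proof sketch —* Let the coordinates of the inputs grow extremely fast. If two consecutive inputs get different outputs, the decision boundary passes between them. More than $P$ disjoint such pairs would put $P+1$ points on the boundary, each at a much larger scale than the last. A tame family with $P$ parameters cannot do this. See Appendix B. ∎

For a tame $\pm1$-valued classifier, uniform binary labels and $n>P$, part (i) and Eq. (A1) below show that on these datasets

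$$\mathbb P(\text{all labels can be fitted})\le\mathbb P\big(\mathrm{Bin}(n-P-1,\tfrac12)\le P\big).\tag{3}$$

This is a counterpart of Cover's formula. The right side equals one exactly when $n\le2P+1$, which recovers Sontag's bound. Its transition takes place at $n\approx3P$.

### B. Fully connected networks meet the obstruction

Choose a direction $v$ such that the numbers $t_\mu=v^\top x_\mu$ are distinct. Number the inputs so that $t_1<\dots<t_n$.

**Theorem 2 (One cut per parameter on every dataset).** *For every $K$ there is a constant $c=c(K)$ with the following property. Let $m,L>c$, and let $u\in(\mathbb R^q)^n$ take at most $K$ values and satisfy*
$$\chi(u)\le(L-c)(m-c)^2 .$$
*Then $u$ is a limit of output sequences of the fully connected network of width $m$ and depth $L$.*

*Proof sketch —* One layer places about $m^2$ sign changes at prescribed points in one region of the $t$-axis. In the next region, the same neurons supply the basis functions for the next layer. Almost every weight thus locates a cut. See Appendix C. ∎

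We can now state the main result.

**Theorem 3 (Universal distribution-free training loss).** *Let $f_n$ be fully connected networks with a tame rectifying or sigmoidal activation. Suppose that $m,L\to\infty$, $d=o(mL)$ and $n/P\to\alpha\in(0,\infty)$. Then*
$$\mathcal W_n(f_n)\longrightarrow\mathcal E_\ell(\alpha).$$
*More precisely, $(\widehat{\mathcal R}_{f_n}-\mathcal E_\ell(\alpha))_+\to0$ in $L^1$, uniformly over all datasets. There are non-empty open sets of datasets on which $\widehat{\mathcal R}_{f_n}\to\mathcal E_\ell(\alpha)$ in $L^1$, uniformly.*

*Every sequence $g_n$ of tame models with $n/P\to\alpha$ satisfies $\liminf\mathcal W_n(g_n)\ge\mathcal E_\ell(\alpha)$.*

*Proof.* Theorem 1(ii) and Lemma 1 give the lower bounds in expectation.

For the upper bound, note that sorting the inputs leaves the labels i.i.d. Fix $\eta$ and take $u(y)$ from Lemma 1. It has a bounded number of values and at most $\gamma n$ cuts, with $\gamma\alpha<1$. Theorem 2 therefore applies for large $n$. By upper semicontinuity, $\widehat{\mathcal R}_{f_n}$ is at most the average loss of $u(y)$. Letting $\eta\to0$ proves the uniform bound.

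Finally, use $|z|=2z_+-z$ with $z=\widehat{\mathcal R}_{f_n}-\mathcal E_\ell(\alpha)$. This gives $L^1$ convergence on the open sets of Theorem 1(ii), taken with $\eta=1/n$. ∎

### C. Explicit curves for binary labels

**Theorem 4 (Closed forms).** *Let the labels be uniform on $\{-1,+1\}$.*

*(i) The 0/1 loss and the hinge loss $(1-yu)_+$ satisfy (1).*

*(ii) Suppose that $\inf_u\ell(u,y)=0$ for both labels, and put $c_\ell=\inf_u[\ell(u,1)+\ell(u,-1)]$. Then*
$$\mathcal E_\ell(\alpha)\ge c_\ell\Big(\frac13-\frac1\alpha\Big)_+,$$
*with equality for $\alpha\le72/23$.*

For example, $c_\ell=1$ for the square loss $\frac12(u-y)^2$, and $c_\ell=2\ln2$ for the logistic loss. For $3\le\alpha\le12$, formula (1) reads $\mathcal E_{0/1}=\frac13-\frac1\alpha$.

*Proof sketch —* Regard the labels as the steps of a random walk. Following its swings of height at least $h$ gives a good classifier. Confining the walk to a window of height $h$ gives a matching bound on all classifiers. See Appendix A. ∎

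## IV. Consequences for Gaussian universality

For the perceptron, the Gaussian curve describes a broad range of data [1]. For deep networks, Gaussian data sit at one extreme of what is possible.

**Proposition 5 (Mixtures and a single Gaussian).** *Consider the networks of Theorem 3, with labels and loss as in Theorem 4(ii), and i.i.d. inputs.*

*(i) If $x_\mu\sim\mathcal N(0,I_d)$, then $\widehat{\mathcal R}_{f_n}\to0$ in probability, for every $\alpha$.*

*(ii) There are mixtures of Gaussians with a common covariance, with overall mean $0$ and overall covariance $I_d$, for which $\widehat{\mathcal R}_{f_n}\to\mathcal E_\ell(\alpha)$ in probability.*

The proof is in Appendix D. These mixtures have $n^3$ components, whereas the number of components is fixed in [1].

*A remark on Rademacher complexity —* The empirical Rademacher complexity of a class of binary classifiers is one minus twice its expected minimum error. For the networks of Theorem 3 we get

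$$\inf_X\ \mathrm{Rad}(X)\longrightarrow\min\Big\{1,\ \min_{h\ge2}\Big(\frac1{h+1}+\frac h\alpha\Big)\Big\},$$

which behaves as $2/\sqrt\alpha$ for large $\alpha$. As long as the inputs are distinct, no assumption on their structure can lower this value.

*A remark on the perceptron —* For $\alpha\ge6$, the classifiers of Appendix A.3 reach (1) using only $(1+o(1))P$ sign changes along the sorted inputs. A polynomial of that degree produces these sign changes. Consider then the perceptron on the fixed features $1,t,\dots,t^{P-1}$, where $t$ is a projection that separates the inputs. In this range of $\alpha$, no tame architecture guarantees an asymptotically smaller classification error.

## V. Conclusion

With random labels, deep networks have an exact distribution-free loss curve. It is the same for all the usual activations, and no tame architecture improves on it.

These results concern global infima with unrestricted weights, and say nothing about gradient descent. The least favourable datasets constructed here have an enormous range of scales. They show that the guarantee is sharp, but they are not models of natural data.

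Two regimes remain open. At fixed depth $L>c(2)$, with $m\to\infty$ and $d=o(m)$, our bounds only place the classification error between $\mathcal E_{0/1}(\alpha)$ and $\mathcal E_{0/1}\big(\alpha L/(L-c(2))\big)$. When the first layer holds a positive fraction of the parameters, Theorem 1 still applies, but we do not know whether it is attained.

## Appendix A: The segmentation problem

### 1. Two descriptions of cuts

Call $(\mu,\mu+1)$ *discordant* if $u_\mu\ne u_{\mu+1}$. Scan $u$ from the left. At the first discordant pair $(\mu,\mu+1)$, select it, put $\mu+1$ in $J$, and restart at $\mu+2$. The resulting $J$ is a cut set. The selected pairs are disjoint, and every cut set meets each of them. Hence **$\chi(u)$ is the largest number of disjoint discordant pairs**.

For uniform binary labels, this scan splits $y$ into i.i.d. *blocks*. Each block is a constant run followed by one opposite label. Its length is $1+\mathrm{Geom}(\frac12)$, with mean $3$. Thus $\chi(y)/n\to1/3$ almost surely. Also, $\chi(y)\ge k$ exactly when $k$ independent geometric variables sum to at most $n-k$. So, for $k\le n$,

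$$\mathbb P(\chi(y)\ge k)=\mathbb P\big(\mathrm{Bin}(n-k,\tfrac12)\ge k\big).\tag{A1}$$

Given a cut set $J$ of $u$, there are values $\beta_0,\dots,\beta_n$, each taken by $u$, such that

$$\beta_{\mu-1}=u_\mu=\beta_\mu\qquad\text{for all }\mu\notin J.\tag{A2}$$

Indeed, (A2) prescribes $\beta_\mu$ twice only when $\mu,\mu+1\notin J$, and then the two prescriptions agree.

### 2. Proof of Lemma 1

Concatenating two sequences costs at most one extra cut, so

$$s_{b+b'}(j+j'+1)\le s_b(j)+s_{b'}(j').$$

Both the length $b$ and the quantity $j+1$ are additive under this operation. Concatenating copies of two near-minimizers of (2), in suitable proportions, shows that $\mathcal E_\ell$ is convex in $1/\alpha$. It is finite, hence continuous.

Let $n/k\to\alpha$ and $\alpha'<\alpha$. By (2), $s_n(k)/n\ge\mathcal E_\ell(\alpha')$ for large $n$. Continuity gives $\liminf s_n(k)/n\ge\mathcal E_\ell(\alpha)$.

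Conversely, choose $b,j,\gamma$ with $(j+1)/b<\gamma<1/\alpha$ and $s_b(j)/b<\mathcal E_\ell(\alpha)+\eta$. Rounding all entries of a sequence by the same rule does not increase $\chi$. By upper semicontinuity, the infimum defining $S$ may therefore be restricted to rational entries. By dominated convergence, it may be restricted to entries in a finite set $\mathcal U\ni0$ while keeping the strict inequality for $s_b(j)/b$.

Split $\{1,\dots,n\}$ into segments of length $b$. Use the best such sequence on each segment, and use $0$ on the remainder. This takes at most $\gamma n$ cuts for large $n$. The law of large numbers gives the last assertion of the lemma, and with it $\limsup s_n(k)/n\le\mathcal E_\ell(\alpha)$. ∎

### 3. Proof of Theorem 4(i)

For both losses we may take $u\in\{-1,1\}^n$. For the 0/1 loss, take signs, sending $0$ to $1$. For the hinge loss, first clip $u$ to $[-1,1]$, where the loss is affine. Then write $u_\mu=\mathbb E\,\mathrm{sgn}(u_\mu-\xi)$, with $\xi$ uniform on $[-1,1]$, and choose a value of $\xi$ that does at least as well as the average. None of these operations increases $\chi$. On $\pm1$ the hinge loss is twice the 0/1 loss, so we treat the latter. Write $e(\gamma)=\mathcal E_{0/1}(1/\gamma)$.

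*Lower bound.* Fix an integer $h\ge2$. Let $Z_0$ be uniform on the $h+1$ points $-h/2,-h/2+1,\dots,h/2$, independently of $y$. Let $Z_\mu$ be $Z_{\mu-1}+y_\mu$ clipped to $[-h/2,h/2]$, and put

$$r_\mu=y_\mu-(Z_\mu-Z_{\mu-1}).$$

The uniform law is stationary for this chain, so $\mathbb E|r_\mu|=1/(h+1)$.

Let $u\in\{-1,1\}^n$ have cut set $J$, and take $\beta$ from (A2). Then

$$u_\mu(Z_\mu-Z_{\mu-1})=\big[\beta_\mu Z_\mu-\beta_{\mu-1}Z_{\mu-1}\big]+\big[(u_\mu-\beta_\mu)Z_\mu-(u_\mu-\beta_{\mu-1})Z_{\mu-1}\big].$$

The first bracket telescopes to a total of at most $h$. The second vanishes for $\mu\notin J$. It is at most $h$ if exactly one of $\beta_{\mu-1},\beta_\mu$ differs from $u_\mu$. If both differ, it is at most $2|Z_\mu-Z_{\mu-1}|\le2\le h$. Hence

$$\sum_\mu y_\mu u_\mu\le\sum_\mu|r_\mu|+h\,(\chi(u)+1).$$

The fraction of errors is $\frac12(1-\frac1n\sum y_\mu u_\mu)$. It follows that

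$$e(\gamma)\ge\lambda_h(\gamma):=\frac h2\Big(\frac1{h+1}-\gamma\Big).$$

*Upper bound.* Let $W_\mu=y_1+\dots+y_\mu$ and $T_0=0$. For odd $j$, let $T_j$ be the first time at which $W$ is $h$ below its maximum since $T_{j-1}$. For even $j$, let it be the first time at which $W$ is $h$ above its minimum since $T_{j-1}$. Let $M_j\in[T_{j-1},T_j]$ be a time at which this extremum is reached. Take $u=1$ on $(0,M_1]$, then $u=-1$ on $(M_1,M_2]$, and so on.

Up to reflection, the pieces of the walk between successive $T_j$ are i.i.d. If $D$ is the distance to the running extremum, then $D(D+1)$ minus the elapsed time is a martingale. So a piece has mean length $h(h+1)$.

Put $A_j=|W_{M_j}-W_{T_{j-1}}|$. The increment of $W$ over piece $j$ is $(-1)^{j-1}(A_j-h)$, so Wald's identity gives $\mathbb EA_j=h$. This piece contributes $A_j+h$ to $\sum y_\mu u_\mu$.

By the law of large numbers, $u$ has $(\gamma_h+o(1))n$ sign changes, where $\gamma_h=1/(h(h+1))$. Its correlation with $y$ tends to $2/(h+1)$. Since $\chi(u)$ is at most the number of sign changes, continuity of $e$ gives

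$$e(\gamma_h)\le\frac{h-1}{2(h+1)}=\lambda_h(\gamma_h)=\lambda_{h-1}(\gamma_h).$$

Thus the convex function $e\ge\lambda_h$ meets $\lambda_h$ at $\gamma_{h+1}$ and at $\gamma_h$. It equals $\lambda_h$ between these points, for every $h\ge2$. The intermediate values are attained by concatenating the constructions for $h$ and $h+1$, so sign changes alone suffice for $\gamma\le\gamma_2=1/6$.

Taking $u=y$ shows that $e(\gamma)=0$ for $\gamma\ge1/3$. Since $\lambda_2(1/3)=0$, convexity also gives $e=\lambda_2$ on $[1/6,1/3]$. This proves (1). ∎

### 4. Proof of Theorem 4(ii)

The labels have $\chi(y)$ disjoint discordant pairs. If $\chi(u)\le k$, then $u$ is constant on all but at most $k$ of these pairs. Each pair on which it is constant costs at least $c_\ell$. This proves the lower bound.

For the upper bound, choose values $u^\pm$ with $\ell(u^\pm,\pm1)$ arbitrarily small, and set $u_\mu=u^{y_\mu}$. This gives $\mathcal E_\ell=0$ for $\alpha\le3$.

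Now group the blocks of $y$ into consecutive triples. Call a triple good if its first two blocks have length two, and its third block starts with the last label of the second. This has probability $1/8$, so there are $(1+o(1))n/72$ good triples.

In a good triple starting at $\mu$, give positions $\mu$ and $\mu+1$ a common value that nearly attains $c_\ell$. Replace the two cuts $\mu+1,\mu+3$ by the single cut $\mu+2$. The result is still a cut set, because $\mu-1$ is a cut (or $\mu=1$) and $u_{\mu+3}=u_{\mu+4}$.

Each good triple thus saves one cut at a cost arbitrarily close to $c_\ell$. The lower bound is attained at $1/\alpha=1/3-1/72=23/72$, and convexity completes the proof. ∎

## Appendix B: Proof of Theorem 1

We use cell decomposition and the following facts on tame sets [18, Chapters 3 and 4]:

- A subset of $\mathbb R^N$ has dimension $N$ exactly when it has non-empty interior.
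- The boundary of a subset of $\mathbb R^N$ has dimension less than $N$.
- Projections do not increase dimension.
- A set whose fibres over $\mathbb R^P$ have dimension at most $k$ has dimension at most $P+k$.

A *gauge* is a continuous non-decreasing function $G:[0,\infty)\to\mathbb R$ with $G(s)\ge s+1$. A tuple $z$ is *$G$-rapid* if $z_1>G(0)$ and $z_{j+1}>G(z_j)$ for all $j$. Rapid tuples form a non-empty open set. Subsequences of rapid tuples are rapid.

**Lemma 2.** *If $D\subset\mathbb R^N$ is tame and $\dim D<N$, there is a gauge $G$ such that $D$ contains no $G$-rapid tuple.*

*Proof.* We use induction on $N$. For $N=1$ the set $D$ is finite, and the claim is clear.

For $N>1$, take a cell decomposition of $\mathbb R^N$ compatible with $D$. Let $D'$ be the union of the non-open cells of the induced decomposition of $\mathbb R^{N-1}$. Then $\dim D'<N-1$. Above each open cell, $D$ is a finite union of graphs of continuous functions. There is therefore a continuous function $g$ on $\mathbb R^{N-1}\setminus D'$ such that $z_N\le g(z')$ whenever $(z',z_N)\in D$ and $z'\notin D'$.

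Let $G'$ be a gauge that works for $D'$. The set

$$C_s=\{z'\in\mathbb R^{N-1}:\ z_1\ge G'(0)+1,\ \ z_{j+1}\ge G'(z_j)+1\text{ for all }j,\ \ z_{N-1}\le s\}$$

is compact and avoids $D'$. So $M(s)=\sup_{C_s}g<\infty$, with $\sup\emptyset=-\infty$, and $M$ is non-decreasing. Choose a gauge $G\ge\max(G'+1,M)$.

If $z=(z',z_N)$ is $G$-rapid, then $z'\in C_{z_{N-1}}$ and $z_N>M(z_{N-1})\ge g(z')$. Hence $z\notin D$. ∎

*Proof of (i).* Let $\partial_\theta\subset\mathbb R^d$ be the set of points at which $f(\cdot;\theta)$ is not locally constant. It is the union of the boundaries of finitely many tame sets, so its dimension is at most $d-1$. The tame set

$$D=\{(z^0,\dots,z^P):\ \text{there is }\theta\text{ with }z^0,\dots,z^P\in\partial_\theta\}\subset\mathbb R^{(P+1)d}$$

has dimension at most $P+(P+1)(d-1)=(P+1)d-1$. Take $G$ from Lemma 2. Let $U$ be the open set of datasets for which the concatenation of $x_1,\dots,x_n$ is $G$-rapid.

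Let $X\in U$, and suppose that $f(\cdot;\theta)$ differs at $a=x_\mu$ and $b=x_{\mu+1}$. Join $a$ to $b$ by raising coordinate $d$ first, then coordinate $d-1$, and so on. Every point of this path has the form

$$(a_1,\dots,a_{r-1},\,s,\,b_{r+1},\dots,b_d),\qquad a_r\le s\le b_r .$$

Such a point is $G$-rapid, and its coordinates lie in $[a_1,b_d]$. Since $f(\cdot;\theta)$ is not constant on the path, the path meets $\partial_\theta$.

If there were $P+1$ disjoint discordant pairs, we would get $P+1$ points of $\partial_\theta$ whose concatenation is $G$-rapid. This tuple would lie in $D$, a contradiction. By Appendix A.1, $\chi\le P$. ∎

*Proof of (ii).* Fix $B_0>0$ and $\varepsilon\in(0,1)$, and apply (L) with $B=nB_0+1$. Let $Q$ send each point of $\mathbb R^q$ to a fixed representative of its cell. Apply (i) to $Q\circ f$, and take $X$ in the resulting open set.

Let $\Omega$ be the event that $y_\mu\in\mathcal Y_0$ and $\ell(0,y_\mu)\le B_0$ for all $\mu$. On $\Omega$ we have $S(y,P)\le nB_0$. So only parameters $\theta$ with total loss at most $nB_0$ need to be considered.

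For such a $\theta$, each individual loss is at most $B-1$. Applying $Q$ to an output then increases its loss by at most $\varepsilon$. The quantized outputs have $\chi\le P$. Thus $n\widehat{\mathcal R}_f\ge S(y,P)-n\varepsilon$ on $\Omega$, and

$$\mathbb E\,\widehat{\mathcal R}_f\ge\frac{s_n(P)}n-\varepsilon-\frac1n\,\mathbb E\big[S(y,P)\mathbf 1_{\Omega^c}\big].$$

Since $S(y,P)$ is integrable, the last two terms tend to zero as $B_0\to\infty$ and $\varepsilon\to0$. ∎

## Appendix C: Proof of Theorem 2

### 1. Ideal neurons

Call a function an *ideal activation* if, on every finite set, it is a limit of functions $x\mapsto a_1\sigma(a_2x+a_3)+a_4$. In an *ideal network*, each neuron may use its own ideal activation. A *read-out* of a layer is an affine function of its outputs, evaluated on the $n$ inputs.

Any finite list of read-outs of an ideal network is a limit of read-outs of actual networks of the same shape. This follows by induction on the layer. First approximate the ideal activations on the finitely many pre-activation values. Then approximate the pre-activations, using the continuity of $\sigma$. It therefore suffices to compute $u$ exactly with an ideal network.

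The following ideal activations are available.

- If $\sigma$ is sigmoidal, zooming in at a point of non-zero derivative gives the identity. Zooming out from a point where $\sigma$ equals the average of its two limits gives $\mathrm{sgn}$, with $\mathrm{sgn}\,0=0$.
- If $\sigma$ is rectifying, zooming in or out gives $\varphi(x)=x_++\kappa x$ for some constant $\kappa$. Shifting to a side with non-zero slope gives the identity, so two neurons give $x_+$. On a finite set, $\mathrm{sgn}\,x=(\Lambda x+1)_+-(\Lambda x-1)_+-1$ for large $\Lambda$, so four neurons give $\mathrm{sgn}$.

In both cases a number can be carried forward with one neuron per layer. The first layer computes $t=v^\top x$, which is carried throughout.

### 2. Reduction to parity signals

For a finite set $T\subset\mathbb R$, define

$$\pi_T(t)=\begin{cases}0&t\in T,\\(-1)^{\#\{\tau\in T:\ \tau<t\}}&t\notin T.\end{cases}$$

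Let $J$ be a smallest cut set of $u$, and take $\beta$ from (A2). The *type* of $\mu\in J$ is the triple $a=(\beta_{\mu-1},u_\mu,\beta_\mu)$. There are at most $K^3$ types. Let $T_a$ be the set of $t_\mu$ with $\mu$ of type $a$.

The vector $(\pi_{T_a}(t_\mu))_a$ determines $u_\mu$. If $\mu\in J$, exactly one coordinate vanishes, and its type contains $u_\mu$. If $\mu\notin J$, identify the values of $u$ with distinct vectors over $\mathbb F_2$. Summing the successive changes of $\beta$ gives

$$u_\mu=\beta_0+\sum_{a:\ \pi_{T_a}(t_\mu)=-1}(a_1+a_3).$$

Encode the vector of signals as one integer in base three. A final layer with at most $3^{K^3}$ sign functions then produces $u_\mu$. It remains to compute the signals.

**Lemma 3.** *Let $w\ge2$ be even. On any finite set of values of $t$, an ideal network computes $\pi_T(t)$ with width $w+O(1)$ and depth at most $|T|/w^2+5$.*

Apply the lemma to each $T_a$ in turn, carrying the finished signals forward. We may take $w=m-O(K^3)$. The total depth is at most $\chi(u)/w^2+5K^3+2$, and spare layers are filled with identities. This proves Theorem 2.

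### 3. Proof of Lemma 3

Add points to $T$, to the right of all the data, so that $|T|=Iw^2$ with $I\ge1$ minimal. Choose knots

$$b^1_0<b^1_1<\dots<b^1_w=b^2_0<b^2_1<\dots<b^I_w$$

that avoid $T$ and the data, such that each interval $(b^i_{k-1},b^i_k)$ contains exactly $w$ points of $T$. Take the two extreme knots beyond all the data. *Region $i$* is $(b^i_0,b^i_w)$. Also choose arbitrary further knots $b^I_w<b^{I+1}_1<\dots<b^{I+1}_w$.

We use one *working layer* per region, and maintain the following property.

> Before working layer $i$, there are read-outs that agree, on all data with $t>b^i_0$, with the $w$ basis functions of region $i$.

These basis functions are $\mathrm{sgn}(t-b^i_j)$ in the sigmoidal case and $(t-b^i_j)_+$ in the rectifying case, for $1\le j\le w$. One preliminary layer establishes the property for $i=1$. Working layer $i$ also computes the indicator $\mathbf 1_i$ of region $i$, with $O(1)$ neurons.

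**Sigmoidal case.** Let $\tau_{k1}<\dots<\tau_{kw}$ be the points of $T$ in the $k$-th interval of region $i$. Let $\vartheta_j(t)$ equal $\tau_{kj}$ on that interval, and equal $b^{i+1}_j$ for $t>b^i_w$. This function is an affine combination of the basis functions.

Neuron $j$ computes $\mathrm{sgn}(t-\vartheta_j(t))$. For $t>b^i_w$, these are the basis functions of the next region. On region $i$, since $w$ is even,

$$g_i:=1+\sum_{j=1}^w(-1)^j\,\mathrm{sgn}(t-\vartheta_j(t))=\pi_T(t).$$

For large $\Lambda$, one neuron of the following layer computes

$$\mathrm{sgn}\big(g_i+\Lambda(1-\mathbf 1_i)\big)-1=(\pi_T-1)\mathbf 1_i$$

on all the data. Carrying the running sum of these quantities gives $\pi_T-1$.

**Rectifying case.** In region $i$, list the points of the $k$-th interval as $\tau_{k1},\dots,\tau_{kw}$, in increasing order for odd $k$ and in decreasing order for even $k$. Treat the ray $t>b^i_w$ as interval $w+1$, with $\tau_{w+1,j}=b^{i+1}_j$.

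By a *spline* we mean a continuous function on $t>b^i_0$ that is affine on each of these $w+1$ intervals. Every spline is an affine combination of $t$ and the basis functions. Working from left to right, we can prescribe its value at one interior point of each interval. In particular, there is a spline $z_j$ that vanishes at every $\tau_{kj}$, with positive slope for odd $k$ and negative slope for even $k$. It satisfies $z_j(\tau_{kj'})<0$ for $j'<j$.

We construct levels $0<\nu_1<\dots<\nu_w$, common to all regions, and splines $h_1,\dots,h_w$ for each region. Suppose that the first $j-1$ have been chosen, and put $H_{j-1}=\sum_{j'<j}(h_{j'})_+$.

1. Choose $\nu_j$ positive, larger than the previous levels, and larger than every $H_{j-1}(\tau_{kj})$ with $k\le w$, in every region.
2. In each region, choose a spline $p_j$ with $p_j(\tau_{kj})=\nu_j-H_{j-1}(\tau_{kj})$ for $k\le w$, and $p_j(\tau_{w+1,j})=0$.
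3. Set $h_j=p_j+\Lambda z_j$. Take $\Lambda$ so large that $h_j$ has the slope signs of $z_j$, and $h_j(\tau_{kj'})<0$ for all $j'<j$.

The function $H=\sum_j(h_j)_+$ then satisfies $H(\tau_{kj})=\nu_j$ for $k\le w$. It is monotone on each interval, and strictly monotone where it is positive. Hence, in the region, $H(t)$ belongs to $V=\{\nu_1,\dots,\nu_w\}$ exactly when $t\in T$.

Suppose that $t\notin T$, and that $r$ points of $T$ precede $t$ in its interval. The number of levels below $H(t)$ is $r$ for odd $k$, and $w-r$ for even $k$. Since $w$ is even,

$$\pi_V(H(t))=\pi_T(t)\qquad\text{on the region.}$$

Working layer $i$ computes the $w$ outputs $\varphi(h_j)$, together with $\sum_jh_j$. This makes $H$ a read-out on region $i$. For $t>b^i_w$, the spline $h_j$ is a positive multiple of $t-b^{i+1}_j$. The next basis functions are therefore read-outs too.

For large $\Lambda$, the following layer computes $(H-\Lambda(1-\mathbf 1_i))_+=H\mathbf 1_i$ on all the data. We carry the running sum $\bar H$ of these quantities over the regions.

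One further layer applies to $\bar H$ a piecewise affine function with $w-1$ knots whose sign is $\pi_V$. A last layer takes the sign, which is $\pi_T(t)$.

In both cases the depth is at most $I+4$, which gives the stated bound. ∎

## Appendix D: Proof of Proposition 5

*A single Gaussian.* Let $t$ be the first coordinate of the input. Fix $A>0$ and an integer $b$. Divide $[-A,A]$ into $N=\lfloor P/2\rfloor$ equal segments, and each segment into $b$ equal cells. The expected fraction of samples that lie outside $[-A,A]$, or share a cell with another sample, is at most

$$\mathbb P(|t|>A)+4A\alpha/b+o(1).\tag{D1}$$

Give each segment a word in $\{-1,1\}^b$ that records the labels of its singly occupied cells. Give samples outside $[-A,A]$ a fixed word. Along the sorted samples, the word changes at most $N+1$ times. The ideal network of Appendix C computes it with $(\frac12+o(1))L$ layers, while carrying $t$.

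It remains to find the position of a sample's cell within its segment. Rescale $t$ to a variable $s$ for which the cells are the unit intervals of $[0,Nb]$. Put $B=\lfloor m/8\rfloor$. For $r=\lceil\log_BN\rceil-1,\dots,0$, use one layer to replace $s$ by

$$s-bB^r\sum_{j=1}^{B-1}\mathbf 1\{s>jbB^r\}.$$

Almost surely there are no ties, and these $o(L)$ layers reduce $s$ modulo $b$. Two more layers of bounded width find the cell and read the corresponding letter of the word. They output $u^+$ or $u^-$ accordingly, where $\ell(u^\pm,\pm1)\le\eta$.

The expected loss is at most $\eta$ plus a constant $C(\eta)$ times (D1). Let $n$, then $b$, then $A$ tend to infinity, and finally let $\eta\to0$.

*A mixture.* Take the gauge $G$ from the proof of Theorem 1(ii), with $\eta=1/n$. Choose $n^3$ centres in $\mathbb R^d$ whose concatenation is $G$-rapid. There is $\rho>0$ such that moving each centre by less than $\rho$ preserves this property.

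Give the centres equal weights and the common covariance $\varepsilon^2I_d$, with $\varepsilon$ small enough. With probability $1-O(1/n)$, the $n$ samples come from distinct components and lie within $\rho$ of their centres. Sorted by component, they then form a $G$-rapid dataset. Sorting does not change the law of the labels, so the proof of Theorem 3 gives $\widehat{\mathcal R}_{f_n}\to\mathcal E_\ell(\alpha)$ in probability.

Finally, an invertible affine map makes the overall mean $0$ and the overall covariance $I_d$. The components still share one covariance, and the first layer of the network absorbs the map. ∎

## References

[1] F. Gerace, F. Krzakala, B. Loureiro, L. Stephan, L. Zdeborová. Gaussian universality of perceptrons with random labels. arXiv:2205.13303.

[2] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.

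[3] E. Gardner, B. Derrida. Optimal storage properties of neural network models. *J. Phys. A*, 1988.

[4] A. Abbara, B. Aubin, F. Krzakala, L. Zdeborová. Rademacher complexity and spin glasses: a link between the replica and statistical theories of learning. arXiv:1912.02729.

[5] E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 1997.

[6] J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.

[7] A. Kowalczyk. Counting function theorem for multi-layer networks. *NIPS*, 1993.

[8] C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. arXiv:1810.07770.

[9] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738.

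[10] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[11] G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. arXiv:2110.03187.

[12] X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.

[13] B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.*, 2014.

[14] I. Kaplan, A. Onshuus, A. Usvyatsov. Additivity of the dp-rank. *Trans. Amer. Math. Soc.*, 2013.

[15] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*, 2022.

[16] J. Neveu, J. Pitman. Renewal property of the extrema and tree property of the excursion of a one-dimensional Brownian motion. *Séminaire de Probabilités XXIII*, 1989.

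[17] B. Derrida, J. Vannimenus, Y. Pomeau. Simple frustrated systems: chains, strips and squares. *J. Phys. C*, 1978.

[18] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[19] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 1999.

[20] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim, S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.
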